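# Parameter-free Dynamic Regret without Epochs: A Short Proof for Time-varying Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main theorem of Qiu, Jacobsen, Esposito and Zhang (2026), a comparator-adaptive dynamic regret bound for unconstrained online convex optimization with first-order dependence on time-varying movement costs. We give a short, self-contained proof with explicit constants, for the same algorithm and under the same hypotheses. The proof bounds the learner's cost and the comparator's gain separately. One nonnegative number appears in the two bounds with opposite signs and cancels. No regret bound for a subroutine, reduction to epochs, or surrogate comparator sequence is needed.

## 1 Introduction

In online convex optimization (OCO), a learner commits to a decision before seeing the convex loss that evaluates it. Dynamic regret (Zinkevich, 2003) compares the learner with a moving benchmark, and movement costs charge the learner for changing its decision. These requirements conflict most sharply on unbounded domains. There the learner must be able to travel far and quickly, while paying for every step.

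Qiu et al. (2026, Theorem 4.1) resolved this conflict for arbitrary movement coefficients $\lambda_t$. Against every comparator sequence $u_{1:T}$ with maximal norm $M$ and path length $P_T$, their regret bound has leading term

$$\widetilde{\mathcal O}\Bigg(\sqrt{(M+P_T)\sum_{t=1}^T\big(\|g_t\|^2+\lambda_t\|g_t\|\big)\|u_t\|}\Bigg),$$

where $g_t$ is the gradient in round $t$. Their algorithm has three layers: mirror descent, a sum over learning rates, and adaptive batching. Their proof establishes a regret bound for each layer in turn. The last step passes to a new game, indexed by epochs and equipped with its own comparators, and then translates every term back. This suggests a question:

> *Can the guarantee be proved directly, in the original rounds and against the original comparators?*

**Contributions.** We show that it can. To each learning rate we attach a nonnegative number, its *surplus*, which does not depend on the comparators. Two lemmas then prove the theorem.

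1. The learner earns its surplus, up to a constant, even after paying for movement (Lemma 4.1). Comparators play no part in this step.
2. No comparator sequence gains more than the surplus plus the allowed regret (Lemma 4.2). The learner's losses play no part in this step.

Batching is handled inside the second lemma. The dual iterate minus the gradient buffer follows the raw gradients round by round, and the squared length of the buffer telescopes. A single summation therefore produces both the path length and the terms $\lambda_t\|g_t\|\|u_t\|$. We use no outside result beyond elementary convexity.

### 1.1 Related works

**OCO with movement costs.** The algorithm and the theorem studied here are due to Qiu et al. (2026), and theirs is the only earlier proof we know of. Their batching rule extends one of Zhang, Cutkosky and Paschalidis (2022). Jacobsen et al. (2026) later obtained strongly adaptive bounds on bounded domains, again through epochs and epoch-level comparators.

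**Parameter-free online learning.** For a fixed comparator, separating the learner's reward from the comparator's gain is the classical reward–regret duality (McMahan and Streeter, 2012; McMahan and Orabona, 2014). Our two lemmas follow that pattern. Summing the outputs of several learners is a device of Cutkosky (2019).

**Dynamic regret.** The regularizer and the norm penalty come from Jacobsen and Cutkosky (2022), as does the idea that this penalty pays for comparator drift. Jacobsen and Orabona (2024) bring static tools to dynamic regret by recasting it as a static problem in a larger space. We stay in the original space and add one term, the largest iterate norm, to the static potential.

**OCO with delayed feedback.** Buffered gradients resemble delayed ones. Summation by parts over outstanding gradients appears in the delay reduction of Qiu et al. (2026, Lemma 5.1). Correcting an iterate by the gradients not yet applied is standard in error-feedback analyses (Stich and Karimireddy, 2020). We apply both ideas to the algorithm's own buffer.

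## 2 Problem Setting

In each round $t=1,\dots,T$, the learner plays $w_t\in\mathbb R^n$ and pays $f_t(w_t)+\lambda_t\|w_t-w_{t-1}\|$, where $f_t$ is convex and $\lambda_t\ge0$. It then sees $g_t\in\partial f_t(w_t)$ and $\lambda_{t+1}$. By convention, $w_0=w_1$ and $\lambda_1=\lambda_{T+1}=0$. The regret against $u_1,\dots,u_T\in\mathbb R^n$ is

$$R_T(u_{1:T},\lambda_{1:T})\triangleq\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)+\lambda_t\|w_t-w_{t-1}\|\big).$$

**Goal.** Let $M\triangleq\max_t\|u_t\|$ and $P_T\triangleq\sum_{t=2}^T\|u_t-u_{t-1}\|$. For $\epsilon>0$, put

$$\widetilde M_T\triangleq M\Big(1+\log\big(1+\tfrac{MT}{\epsilon}\big)\Big),\qquad \widetilde P_T\triangleq P_T\Big(1+\log\big(1+\tfrac{4MT^2}{\epsilon}\big)\Big).$$

We bound the regret in terms of

$$K\triangleq\widetilde M_T+\widetilde P_T\qquad\text{and}\qquad V\triangleq\sum_{t=1}^Tv_t\|u_t\|,\quad\text{where } v_t\triangleq\|g_t\|^2+\lambda_t\|g_t\|.$$

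**Other notation.** Norms are Euclidean and $\lambda_{\max}\triangleq\max_t\lambda_t$. We write $D_\psi(x\mid y)\triangleq\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$.

## 3 Parameter-free OCO with a Gradient Buffer

Algorithm 1 is Algorithm 3 of Qiu et al. (2026) with its two subroutines written out. The buffer $z_t$ is the content of their gradient accumulator at the start of round $t$. The quantities $\gamma$, $\psi$ and $c_t$ depend on the learning rate $\eta$, which we leave implicit.

> **Algorithm 1** (Qiu et al., 2026)
>
> **Input:** $L>0$, $\epsilon>0$.
>
> **Define:** $\alpha=\epsilon/T$ and $\mathcal S=\big\{\min\{\tfrac{2^i}{L\sqrt T},\tfrac1L\}:i=0,1,\dots\big\}$. For $\eta\in\mathcal S$, let
> $$\gamma=\frac1{\eta T},\qquad\psi(w)=\frac2\eta\int_0^{\|w\|}\log(1+s/\alpha)\,ds.$$
>
> **Initialize:** $z_1=\mathbf 0$, and $w_1^\eta=\mathbf 0$ for all $\eta\in\mathcal S$.
>
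> **For** $t=1,\dots,T$: play $w_t=\sum_{\eta\in\mathcal S}w_t^\eta$ and receive $g_t$ and $\lambda_{t+1}$.
>
> - If $\|z_t+g_t\|\le\lambda_{t+1}$, **wait**. Set $z_{t+1}=z_t+g_t$, and $w_{t+1}^\eta=w_t^\eta$ for all $\eta$.
> - Otherwise **update**. Set $h_t=z_t+g_t$, $z_{t+1}=\mathbf 0$ and $\beta_t=\|h_t\|+\lambda_{t+1}$. For all $\eta$, set $c_t=\eta\beta_t^2+\gamma$ and
> $$w_{t+1}^\eta=\arg\min_{w\in\mathbb R^n}\ \langle h_t,w\rangle+D_\psi(w\mid w_t^\eta)+c_t\|w\|.$$

The following is Theorem 4.1 of Qiu et al. (2026), with explicit constants.

**Theorem 3.1.** *Let $f_1,\dots,f_T$ be convex and $G$-Lipschitz, let $L\ge G+2\lambda_{\max}$, and let $\epsilon>0$. Then, for all $u_1,\dots,u_T\in\mathbb R^n$, Algorithm 1 satisfies*

$$R_T(u_{1:T},\lambda_{1:T})\le\big(3+\tfrac12\log_2T\big)\epsilon L+4KL+16\sqrt{KV}.$$

The proof is given in Appendix A. For $T\ge2$ the right-hand side is

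$$\mathcal O\Bigg(\big(\epsilon\log T+\widetilde M_T+\widetilde P_T\big)L+\sqrt{\big(\widetilde M_T+\widetilde P_T\big)\sum_{t=1}^T\big(\|g_t\|^2+\lambda_t\|g_t\|\big)\|u_t\|}\Bigg),$$

which is the original statement, including its logarithmic factors. For $T=1$ that statement is immediate, since $w_1=\mathbf 0$ gives regret at most $GM\le KL$.

## 4 Separating the Learner from the Comparator

Define the cost of the copy with learning rate $\eta$ by

$$C^\eta\triangleq\sum_{t=1}^T\big(\langle g_t,w_t^\eta\rangle+\lambda_{t+1}\|w_{t+1}^\eta-w_t^\eta\|\big).$$

Convexity of the losses and the triangle inequality give

$$R_T(u_{1:T},\lambda_{1:T})\le\sum_{\eta\in\mathcal S}C^\eta-\sum_{t=1}^T\langle g_t,u_t\rangle.\tag{1}$$

The intuition for the two terms is as follows. A copy can get far from the origin only by earning a large reward. If it never gets far, then the gradients have no persistent direction, and a slowly moving comparator cannot gain much either.

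To measure this, fix $\eta\in\mathcal S$ and write $x_t\triangleq w_t^\eta$. The function $\psi$ is convex and differentiable, with $\|\nabla\psi(w)\|=\frac2\eta\log(1+\|w\|/\alpha)$. Set

$$\theta_t\triangleq\nabla\psi(x_t),\qquad\Phi_t\triangleq\max_w\big(\langle\theta_t,w\rangle-\psi(w)\big)=\langle\theta_t,x_t\rangle-\psi(x_t),\qquad X\triangleq\max_{t\le T+1}\|x_t\|.$$

Taking $w=\mathbf 0$ shows that $\Phi_t\ge0$. The **surplus** of the copy is

$$\Gamma^\eta\triangleq\Phi_{T+1}+\gamma X\ \ge\ 0.$$

Under the hypotheses of Theorem 3.1, the next two lemmas hold for every $\eta\in\mathcal S$.

**Lemma 4.1 (Learner's cost).** $\quad C^\eta\le\epsilon L-\Gamma^\eta.$

**Lemma 4.2 (Comparator's gain).** *For all $u_1,\dots,u_T\in\mathbb R^n$,*

$$-\sum_{t=1}^T\langle g_t,u_t\rangle\le\Gamma^\eta+\epsilon L+\frac{4K}{\eta}+8\eta V.$$

Both are proved in Appendix A. When they are substituted into (1), the surplus cancels, and it remains only to choose $\eta$.

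**Remark 4.3.** The proof of Qiu et al. (2026) passes through six intermediate results: their Proposition A.1, Theorem 3.1, and Lemmas B.1, B.2, D.1 and D.2. It also imports a dynamic mirror descent lemma and a Hessian estimate from Jacobsen and Cutkosky (2022). The present argument imports nothing. It also dispenses with the epoch-level game, the choice of a comparator in each epoch, the error caused by that choice, and the translation of $\widetilde M_T$, $\widetilde P_T$ and $V$ between the two games.

Three elementary estimates have counterparts in their proof. The AM–GM step in (5) is taken from their Proposition A.1. Inequality (3) is a one-round form of the expansion in their Lemma B.1. Trading a logarithm for a linear term, which they do in every round, is done here once, for the number $X$.

## 5 Applications

**The unbatched algorithm.** The same proof gives the second-order bound of Qiu et al. (2026, Theorem 3.1). Let every round be an update round, so that $z_t=\mathbf 0$ throughout. Assume only $L\ge G+\lambda_{\max}$, and redefine $v_t=\|g_t\|^2+\lambda_{t+1}^2$. Appendix A uses the waiting rule and the condition on $L$ only through (2), (3), $G\le L$ and $v_t\le L^2$. All of these still hold, so the bound of Theorem 3.1 holds with the new $v_t$.

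**Delays and memory.** Qiu et al. (2026, Section 5) reduce OCO with delayed feedback and OCO with time-varying memory to movement costs. Those reductions use the main theorem only through its statement, so they combine with the present proof unchanged.

## 6 Conclusion

The first-order dynamic regret bound for time-varying movement costs follows from two telescoping sums, one for the learner and one for the comparator. They are linked by a single number that does not depend on the comparator. Although the algorithm batches its gradients, its analysis can be carried out entirely in the original rounds.

## A Omitted Details from Sections 3 and 4

We first read three relations off the algorithm. On waiting rounds, set $h_t=\mathbf 0$ and $\beta_t=c_t=0$. Then in every round $h_t+z_{t+1}=z_t+g_t$, and at least one of $h_t$ and $z_{t+1}$ is zero.

The waiting rule gives $\|z_t\|\le\lambda_t$ and $\beta_t\le2\|h_t\|$. Since $\lambda_{T+1}=0$ and $\beta_t\le\lambda_t+G+\lambda_{t+1}$, we have

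$$z_1=z_{T+1}=\mathbf 0,\qquad\|z_t\|\le L/2,\qquad\beta_t\le L\le1/\eta.\tag{2}$$

Next, $\|h_t\|^2+\|z_{t+1}\|^2=\|z_t+g_t\|^2\le\|z_t\|^2+2v_t$. Combined with $c_t\le\gamma+4\eta\|h_t\|^2$, this gives

$$c_t\le\gamma+8\eta v_t+4\eta\big(\|z_t\|^2-\|z_{t+1}\|^2\big).\tag{3}$$

Finally, the optimality condition of the update provides a subgradient $e_t$ of $c_t\|\cdot\|$ at $x_{t+1}$ such that

$$\theta_t-\theta_{t+1}=h_t+e_t,\qquad\|e_t\|\le c_t,\qquad\langle e_t,x_{t+1}\rangle=c_t\|x_{t+1}\|.\tag{4}$$

On waiting rounds, (4) holds with $e_t=\mathbf 0$.

**Proof of Lemma 4.1.** Consider an update round $t$. Put $\delta=\|x_{t+1}-x_t\|$ and $r=\alpha+\|x_{t+1}\|+\delta$. Both $x_t$ and $x_{t+1}$ lie in the ball $\|w\|\le r-\alpha$. On this ball the function

$$\psi(w)-\frac{\|w\|^2}{\eta r}=\frac2\eta\int_0^{\|w\|}\Big(\log(1+s/\alpha)-\frac sr\Big)\,ds$$

is convex, because the integrand vanishes at $0$ and is nondecreasing on $[0,r-\alpha]$. Using this, then AM–GM, and then $\eta\beta_t\le1$, we get

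$$D_\psi(x_{t+1}\mid x_t)\ge\frac{\delta^2}{\eta r}\ge2\beta_t\delta-\eta\beta_t^2r\ge\beta_t\delta-\eta\beta_t^2\big(\alpha+\|x_{t+1}\|\big).\tag{5}$$

The definition of $\Phi_t$, followed by (4) and (5), now gives

$$
\begin{aligned}
\Phi_t-\Phi_{t+1}&=\langle\theta_t-\theta_{t+1},x_{t+1}\rangle+D_\psi(x_{t+1}\mid x_t)\\
&\ge\langle h_t,x_{t+1}\rangle+\beta_t\delta+\gamma\|x_{t+1}\|-\alpha\eta\beta_t^2\\
&\ge\langle h_t,x_t\rangle+\lambda_{t+1}\delta+\gamma\|x_{t+1}\|-\alpha L.
\end{aligned}
$$

The last line uses $\beta_t=\|h_t\|+\lambda_{t+1}$ and $\eta\beta_t^2\le L$.

Sum this over the at most $T$ update rounds. We have $\Phi_1=0$. Waiting rounds have $h_t=\mathbf 0$ and change neither $x_t$ nor $\Phi_t$. Every nonzero iterate was produced by an update, so the terms $\|x_{t+1}\|$ add up to at least $X$. Hence

$$\sum_{t=1}^T\big(\langle h_t,x_t\rangle+\lambda_{t+1}\|x_{t+1}-x_t\|\big)\le\epsilon L-\Phi_{T+1}-\gamma X.$$

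The left-hand side equals $C^\eta$, because the iterate moves only when the buffer is emptied:

$$\sum_{t=1}^T\langle g_t-h_t,x_t\rangle=\sum_{t=1}^T\langle z_{t+1}-z_t,x_t\rangle=\sum_{t=1}^T\langle z_{t+1},x_t-x_{t+1}\rangle=0.\qquad\blacksquare$$

**Proof of Lemma 4.2.** If $M\le\alpha$, the gain is at most $GMT\le\epsilon L$ and we are done. So assume $M>\alpha$, and define

$$F_t(u)\triangleq\langle\theta_t-z_t,u\rangle-4\eta\|z_t\|^2\|u\|.$$

By (4), $-g_t=(\theta_{t+1}-z_{t+1})-(\theta_t-z_t)+e_t$. Bounding $\|e_t\|\le c_t$ by (3) gives

$$-\langle g_t,u_t\rangle\le F_{t+1}(u_t)-F_t(u_t)+(\gamma+8\eta v_t)\|u_t\|.$$

Since $F_1=0$ and $\gamma T=1/\eta$, summing over $t$ yields

$$-\sum_{t=1}^T\langle g_t,u_t\rangle\le F_{T+1}(u_T)+\sum_{t=2}^T\big(F_t(u_{t-1})-F_t(u_t)\big)+\frac M\eta+8\eta V.$$

For the first term, $z_{T+1}=\mathbf 0$ and the definition of $\Phi_{T+1}$ give

$$F_{T+1}(u_T)\le\Phi_{T+1}+\psi(u_T)\le\Phi_{T+1}+\tfrac2\eta M\log(1+M/\alpha).$$

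For the sum, (2) gives $\|z_t\|\le1/(2\eta)$, so $F_t$ is Lipschitz with constant

$$\|\theta_t\|+\|z_t\|+4\eta\|z_t\|^2\le\tfrac2\eta\big(1+\log(1+X/\alpha)\big).$$

Therefore

$$-\sum_{t=1}^T\langle g_t,u_t\rangle\le\Phi_{T+1}+\frac{2\widetilde M_T}{\eta}+\frac{2P_T}{\eta}\big(1+\log(1+X/\alpha)\big)+8\eta V.\tag{6}$$

It remains to take $X$ out of the logarithm. Let $k=4MT/\alpha=4MT^2/\epsilon$. Then $k\ge T$ because $M>\alpha$, and $2P_T\le4MT=\alpha k$. For $y\ge0$ we have $1+y\le(1+k)^2(1+y/k^2)$, and hence $\log(1+y)\le2\log(1+k)+y/k^2$. Taking $y=X/\alpha$ gives

$$\frac{2P_T}{\eta}\big(1+\log(1+X/\alpha)\big)\le\frac{4\widetilde P_T}{\eta}+\frac{X}{\eta k}\le\frac{4\widetilde P_T}{\eta}+\gamma X.$$

Substituting this into (6) proves the lemma. $\blacksquare$

**Proof of Theorem 3.1.** In (1), apply Lemma 4.1 to every copy and Lemma 4.2 to any one $\eta\in\mathcal S$. The surplus of that copy cancels, and the other surpluses are nonnegative. Thus

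$$R_T(u_{1:T},\lambda_{1:T})\le(|\mathcal S|+1)\epsilon L+\frac{4K}{\eta}+8\eta V\qquad\text{for all }\eta\in\mathcal S.$$

Choose the largest $\eta\in\mathcal S$ with $\eta^2V\le K$. One exists: $V\le L^2TM\le L^2TK$, so $1/(L\sqrt T)$ qualifies. For this choice, $\eta V\le\sqrt{KV}$.

Either $\eta=1/L$, or the next grid point, which is at most $2\eta$, violates the condition. In the first case $K/\eta=KL$. In the second case $4\eta^2V>K$, so $K/\eta\le2\sqrt{KV}$. In both cases,

$$\frac{4K}{\eta}+8\eta V\le4KL+16\sqrt{KV}.$$

Finally, $|\mathcal S|=1+\lceil\tfrac12\log_2T\rceil\le2+\tfrac12\log_2T$. $\blacksquare$
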